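# A Short Proof of Identifiability of Flow Pairs under Balanced Minimum Weight Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Singhal and Michailidis proved that the matrix relating the covariances of forward and reverse flows to the covariances of link measurements has full column rank, under balanced single-path minimum weight routing on a graph with symmetric positive weights. The identifiability of their Independent Connections model rests on this theorem. Under the same assumptions, we (i) prove the theorem by writing down a left inverse, which is checked with one telescoping sum, and (ii) obtain the statistical conclusions directly from this construction. For independent flow pairs, the cumulants of order $n\ge2$ are identifiable when $n$-th moments are finite. The distributions are identifiable up to translation when the characteristic functions have no zeros, which covers the symmetric stable model. Finally, a four-node example shows that the rank theorem fails if flows may be split among several minimum weight paths.

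## 1 Introduction

Routers report how much traffic crosses each link, but not where that traffic came from or where it is going. There are usually far more origin-destination flows than links, so the flow volumes cannot be solved for. Their fluctuations can often be recovered, because a flow makes all the links on its route vary together.

In real networks the two directions of a connection are dependent, and so are the packet and byte counts of one flow. It is therefore natural to treat a flow and its reverse as one unit, and to ask whether link data determine the distribution of each unit. Singhal and Michailidis [8] answered this question for minimum weight routing. The purpose of this paper is to give a simpler proof of their theorem.

### 1.1 Literature Review

Vardi [10] posed the problem for independent Poisson flows. Cao et al. [1] worked with second moments. In the hierarchical networks they considered, the first and last links of a route have only one flow in common, so the covariance of these two links is the variance of that flow. Soule et al. [9] identified flow variances under minimum cost routing with positive weights. For independent scalar flows, Chen and Cao [2] studied inference from linear combinations of link measurements. Chen, Cao and Bu [3] passed from a rank condition to whole distributions, using a three-variable argument that goes back to Kotlarski [5] (see also Rao [7]).

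The closest work is [8], whose statements we cite by their numbers in the manuscript of June 2, 2007. Its main result, Proposition 4, says that a matrix $\overline B$, recalled in Section 2, has full rank. The proof builds on [9]. It divides the coordinates of a supposed null vector into two classes and chooses a heaviest path for each class. A three-part lemma on shortest paths, with a further case distinction in its last part, then provides rows that isolate a single coordinate. Higher cumulants are obtained by induction over the measurement types. Stable laws are handled with theorems of Hardin [4] and Lamperti [6] on minimal representations and isometries. We know of no other proof of the rank theorem.

### 1.2 Problem Formulation and Basic Notation

Let $G=(V,E)$ be a finite directed graph with $L$ edges, each of positive weight. The graph is *symmetric* if, for every edge $e=(u,v)$, the reverse $\bar e=(v,u)$ is an edge of the same weight. Let $d(u,v)$ be the least weight of a path from $u$ to $v$, or $\infty$ if there is no such path.

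For a path $P$, write $\bar P$ for its reverse and $a_P\in\{0,1\}^E$ for its edge incidence column vector. For a row vector $h$ indexed by $E$, put
$$h(P)=h\,a_P=\sum_{e\in P}h(e).$$
A prime denotes transposition, and *full rank* means that the columns are linearly independent.

There are $N$ *flow pairs*. Pair $j$ consists of a forward flow from $s_j$ to $t_j\ne s_j$ and a reverse flow from $t_j$ to $s_j$. The sets $\{s_j,t_j\}$ are distinct. Under *balanced minimum weight routing*, the forward flow follows a single minimum weight path $P_j$ and the reverse flow follows $\bar P_j$. Ties between paths may be broken in any way.

Each flow carries $K$ types of measurement, such as packets and bytes at several times. The measurements on pair $j$ form a $2\times K$ random matrix $X_j$, with the forward flow in the first row. We observe the $L\times K$ matrix
$$Y=\sum_{j=1}^N A_jX_j,\qquad A_j=(a_{P_j},\,a_{\bar P_j}). \tag{1}$$
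A parameter is *identifiable* in a model if any two distributions in the model that give $Y$ the same distribution also have the same value of that parameter.

A small example shows the idea of the proof. Take four nodes $1,2,3,4$ on a line, with a flow between every ordered pair of distinct nodes, and index flows and links by their end nodes. Then
$$
\begin{aligned}
Y_{(2,3)}-Y_{(1,2)}&=X_{(2,3)}+X_{(2,4)}-X_{(1,2)},\\
Y_{(2,3)}-Y_{(3,4)}&=X_{(2,3)}+X_{(1,3)}-X_{(3,4)}.
\end{aligned}
$$
Traffic that passes through node 2 cancels in the first line, and traffic that passes through node 3 cancels in the second. The only flow pair that appears in both lines is $\{2,3\}$. If different pairs are uncorrelated, the covariance of the two left sides is therefore $\operatorname{Var}X_{(2,3)}$.

### 1.3 Main Contributions

We show that such combinations exist for every flow pair under balanced minimum weight routing on a symmetric graph. Given nodes $s$ and $t$, keep only the links that lead closer to $t$, and compute the net outflow from $s$ on these links. This quantity, together with the one obtained by exchanging $s$ and $t$, does the job that the two access links do in the hierarchical networks of [1]. It gives a formula for a left inverse of $\overline B$, with no extremal choice and no induction.

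The same combinations provide two copies of $X_j$, whose errors come from disjoint sets of other flow pairs. The conclusions of [8] for the Independent Connections model follow in a few lines each. No result of [8] is used, and the theorems of [4, 6] are not needed. We do not revisit the criteria that [8] gives for other dependence models.

Section 2 recalls the model and defines *separation* of flow pairs. Section 3 derives identifiability from separation. Section 4, which does not depend on Section 3, contains the whole proof of the rank theorem. Section 5 compares the proof with that of [8] and discusses non-deterministic routing.

## 2 The Independent Connections Model

Let $x_j\in\mathbb R^{2K}$ be obtained by stacking the columns of $X_j$. The model of [8] has two forms, which we state with the coordinates grouped by flow pair.

1. *Covariance model.* The $x_j$ have finite second moments, and $\operatorname{Cov}(x_j,x_k)=0$ for $j\ne k$.
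2. *Latent variable model.* Here $x_j=C_jZ_j$, where $C_j$ is lower triangular with positive diagonal. All coordinates of all the $Z_j$ are independent and have unit variance. In the *stable* version they instead have characteristic function $e^{-|\theta|^\alpha}$, for a fixed $0<\alpha<2$.

In the covariance model, the cross-covariance matrix of two columns of $Y$ has the form $\sum_jA_jD_jA_j'$. Here $D_j$ is the $2\times2$ cross-covariance matrix of the corresponding columns of $X_j$. The matrix $\overline B$ of [8, eq. (18)] is the $L^2\times4N$ matrix of the linear map
$$(D_1,\dots,D_N)\longmapsto\sum_{j=1}^N A_jD_jA_j' \tag{2}$$
on arbitrary $2\times2$ matrices $D_j$. Its columns are the vectorizations of $a_Pa_Q'$, for $P,Q\in\{P_j,\bar P_j\}$ and $1\le j\le N$.

Two related matrices appear in [8]. The first, $\overline B_c$, represents the restriction of (2) to symmetric $D_j$. The second, $\mathcal B_{n,m}(c_1,c_2,c_3)$, is defined for $1\le m<n$ and $c_1,c_2,c_3\in\mathbb R^N$. It has two columns for each $j$, namely the vectorizations of
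$$(A_jc)^{\circ m}\big((A_jc)^{\circ(n-m)}\big)'\qquad\text{for } c=(c_{1j},c_{2j})'\text{ and } c=(0,c_{3j})', \tag{3}$$
where $\circ$ denotes an entrywise power.

**Definition 1** *The flow pairs are* separated *if, for each $j$, there are $2\times L$ matrices $S_j$ and $T_j$ such that*
$$S_jA_j=T_jA_j=I_2,\qquad\text{and}\qquad S_jA_k=0\ \text{ or }\ T_jA_k=0\quad\text{for each }k\ne j.$$

## 3 Identifiability Results for Separated Flow Pairs

Assume that the flow pairs are separated, and fix $j$. Let $U$ and $W$ be obtained by stacking the columns of $S_jY$ and $T_jY$. Both are observable, and by (1)
$$U=x_j+\xi,\qquad W=x_j+\eta. \tag{4}$$
Here $\xi$ is a linear function of those $x_k$, $k\ne j$, with $S_jA_k\ne0$, and $\eta$ is a linear function of those with $T_jA_k\neq0$. These two sets of indices are disjoint. Equation (4) is the classical setting of repeated measurements, and the last part of the next proof is Kotlarski's argument [5, 7].

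### 3.1 Cumulants and distributions

**Proposition 1** *Suppose that the flow pairs are separated.*

1. *In the covariance model, the covariance matrix of $(x_1,\dots,x_N)$ is identifiable.*
2. *If the $x_j$ are independent with finite moments of order $n\ge2$, then all joint cumulants of order $n$ of $(x_1,\dots,x_N)$ are identifiable.*
3. *If the $x_j$ are independent and their characteristic functions have no zeros, then the distribution of $(x_1,\dots,x_N)$ is identifiable up to translation.*

*Proof.* In the covariance model, $x_j,\xi,\eta$ are mutually uncorrelated, so $\operatorname{Cov}(x_j)=\operatorname{Cov}(U,W)$. This proves part 1.

In parts 2 and 3 it is enough to treat each $x_j$ by itself, and
$$(U,W)=(x_j,x_j)+(\xi,0)+(0,\eta)$$
is a sum of three independent vectors. Joint cumulants add over independent summands. Those of order at least two vanish when one argument is zero. Hence the joint cumulant of $U_{i_1},\dots,U_{i_{n-1}},W_{i_n}$ equals that of the coordinates $i_1,\dots,i_n$ of $x_j$. This proves part 2.

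For part 3, let $\psi$ and $\Psi$ be the characteristic functions of $x_j$ and $(U,W)$. Then $\Psi(a,b)=\psi(a+b)\psi_\xi(a)\psi_\eta(b)$, and no factor vanishes. So the distribution of $Y$ determines
$$\frac{\Psi(a,b)}{\Psi(a,0)\Psi(0,b)}=\frac{\psi(a+b)}{\psi(a)\psi(b)}.$$
Let $\tilde\psi$ be another candidate for $\psi$. The ratio $g=\psi/\tilde\psi$ is continuous and satisfies $g(a+b)=g(a)g(b)$. Also $|g(a)|^2=g(a)g(-a)=1$. Thus $g$ is a continuous character of $\mathbb R^{2K}$, so $g(a)=e^{ic'a}$ for a real vector $c$. $\square$

### 3.2 Latent variables and stable laws

**Corollary.** If the flow pairs are separated, the matrices $C_j$ are identifiable in both versions of the latent variable model. In the unit variance version, the cumulants of order $n\ge2$ of the $Z_j$ are identifiable when $n$-th moments are finite.

*Proof.* In the unit variance version, $C_j$ is the Cholesky factor of $\operatorname{Cov}(x_j)$. The cumulants of $Z_j=C_j^{-1}x_j$ then follow from those of $x_j$ by multilinearity.

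In the stable version, $x_j$ has characteristic function $\exp(-\|\theta'C_j\|_\alpha^\alpha)$, where $\|z\|_\alpha^\alpha=\sum_l|z_l|^\alpha$. It has no zeros, and a translation does not change its modulus. By part 3 of Proposition 1, any two candidates $C,\tilde C$ for $C_j$ satisfy $\|\theta'C\|_\alpha=\|\theta'\tilde C\|_\alpha$ for all $\theta$.

The matrix $R=C^{-1}\tilde C$ is lower triangular with positive diagonal. Taking $\theta'$ to be row $i$ of $C^{-1}$ gives $\sum_l|R_{il}|^\alpha=1$, so $R_{ii}\le1$. Exchanging $C$ and $\tilde C$ gives $1/R_{ii}\le1$. Hence $R_{ii}=1$, the rest of row $i$ vanishes, and $R=I$. $\square$

## 4 Identifiability under Minimum Weight Routing

For distinct nodes $s,t$, define a row vector $h_{st}$ indexed by the edges $(u,v)$:
$$h_{st}(u,v)=\big(\mathbf 1\{u=s\}-\mathbf 1\{v=s\}\big)\,\mathbf 1\{d(v,t)<d(u,t)\}. \tag{5}$$
Thus $h_{st}Y$ is the net outflow from $s$, counted on the links that lead closer to $t$.

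**Lemma 1** *Let $P$ be a minimum weight path in a symmetric graph.*

1. *If $P$ does not visit $s$, then $h_{st}(P)=0$.*
2. *If $P$ visits $t$, then $h_{st}(P)=\mathbf 1\{P\text{ starts at }s\}$.*

*Proof.* The first claim holds because $h_{st}$ vanishes on edges not incident to $s$.

For the second, let $P=(n_0,\dots,n_r)$ with $n_i=t$. Segments of $P$ have minimum weight and the graph is symmetric, so $d(n_l,t)$ is the weight of the segment between $n_l$ and $t$, for every $l$. The edges of $P$ that lead closer to $t$ are therefore exactly the first $i$ edges, and
$$h_{st}(P)=\sum_{l=1}^{i}\big(\mathbf 1\{n_{l-1}=s\}-\mathbf 1\{n_l=s\}\big)=\mathbf 1\{n_0=s\}.\qquad\square$$

The main theorem of [8] now follows. Write $\bar h(e)=h(\bar e)$, so that $\bar h(P)=h(\bar P)$.

**Proposition 2** *Assume balanced minimum weight routing on a symmetric graph. With $s=s_j$ and $t=t_j$, the matrices*
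$$S_j=\begin{pmatrix}h_{st}\\ \bar h_{st}\end{pmatrix},\qquad T_j=\begin{pmatrix}\bar h_{ts}\\ h_{ts}\end{pmatrix}$$
*separate the flow pairs. Consequently, for all $2\times2$ matrices $D_1,\dots,D_N$,*
$$D_j=S_j\Big(\sum_{k=1}^N A_kD_kA_k'\Big)T_j', \tag{6}$$
*and $\overline B$ has full rank.*

*Proof.* Let $P=P_k$. Then $P$ and $\bar P$ are minimum weight paths through the same nodes, and
$$S_jA_k=\begin{pmatrix}h_{st}(P)&h_{st}(\bar P)\\ h_{st}(\bar P)&h_{st}(P)\end{pmatrix},\qquad
T_jA_k=\begin{pmatrix}h_{ts}(\bar P)&h_{ts}(P)\\ h_{ts}(P)&h_{ts}(\bar P)\end{pmatrix}.$$
If $P$ misses $s$ or $t$, one of these matrices is zero by part 1 of Lemma 1.

If $P$ visits both nodes, part 2 applies to every entry. The first matrix records whether $P$ or $\bar P$ starts at $s$, and the second whether $P$ or $\bar P$ starts at $t$. For $k=j$, both matrices equal $I_2$. For $k\ne j$, one of $s,t$ is not an end of $P$, and the corresponding matrix is zero.

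This proves separation. The right side of (6) is $\sum_k(S_jA_k)D_k(T_jA_k)'=D_j$, so the map (2) is injective. $\square$

**Corollary.** Under balanced minimum weight routing on a symmetric graph, all conclusions of Section 3 hold, and $\overline B_c$ has full rank. For $1\le m<n$, the matrix $\mathcal B_{n,m}(c_1,c_2,c_3)$ has full rank if and only if $c_{1j}c_{3j}\ne0$ for every $j$.

*Proof.* Section 3 applies because the pairs are separated, and $\overline B_c$ represents a restriction of the injective map (2).

A minimum weight path repeats no node, so $P_j$ and $\bar P_j$ share no directed edge. Each row of $A_j$ is thus zero or a standard unit vector, and $(A_jc)^{\circ m}=A_jc^{\circ m}$. The two matrices in (3) therefore equal $A_jDA_j'$ for
$$D=\begin{pmatrix}c_{1j}^n&c_{1j}^mc_{2j}^{n-m}\\ c_{2j}^mc_{1j}^{n-m}&c_{2j}^n\end{pmatrix}\qquad\text{and}\qquad D=\begin{pmatrix}0&0\\0&c_{3j}^n\end{pmatrix}.$$
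These are linearly independent exactly when $c_{1j}c_{3j}\neq0$. The injectivity of (2) finishes the proof. $\square$

*Remark:* The corresponding corollary in [8] is worded for all real $c_1,c_2,c_3$. It has to be read with $c_{1j}c_{3j}\ne0$, since $c_{3j}=0$, for example, gives a zero column. The condition always holds in the latent variable model, where $c_{1j}$ and $c_{3j}$ are diagonal entries of $C_j$.

## 5 Discussion and Concluding Remarks

Lemma 1 is the only place where distances are compared. Everything else follows from the separation it provides. Formula (6) is also local: once the weights are known, the covariances of pair $j$ are computed from the links incident to $s_j$ and $t_j$ alone, without knowing how ties were broken. In addition, Proposition 1 allows arbitrary dependence within a flow pair. Under its moment or nonvanishing assumptions, this answers the question of [8, Section 7.1] for the routing considered here.

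### 5.1 Relation to the heaviest path argument

The proofs in [8] track pairs of edges, whereas ours asks only which routes visit the two nodes $s_j$ and $t_j$. This change also shortens the heaviest path argument of [8], if only the rank is wanted.

Suppose that $\sum_kA_kD_kA_k'=0$ and that not all $D_k$ vanish. Choose a heaviest $P_j$ with $D_j\ne0$, and let $e$ and $f$ be its first and last edges. Any other $P_k$ with $D_k\ne0$ misses $s_j$ or $t_j$, since otherwise it would be heavier than $P_j$. The submatrix of the sum in rows $e,\bar e$ and columns $f,\bar f$ is therefore $D_j$, which is a contradiction.

This version controls only the routes that are no heavier than $P_j$. The vectors (5) remove all other routes at once, which is what yields (4) and (6).

### 5.2 Non-deterministic routing and a counter-example

Section 7.3 of [8] asks whether the rank theorem survives when a flow may be split among several minimum weight paths. The column of the flow from $u$ to $v$ is then a convex combination $a_{uv}$ of the incidence vectors of such paths.

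The answer is no. Take the cycle on nodes $1,2,3,4$, with edges in both directions and unit weights. Use the flow pairs $\{1,3\}$ and $\{2,4\}$, and split each flow equally between its two shortest paths. This routing is invariant under reversal.

Each of the eight directed edges lies on exactly one of the four paths used by the first pair, and the same holds for the second pair. With $z=(1,1)'$, it follows that
$$A_1z=A_2z=\tfrac12(1,\dots,1)'.$$
Hence $(D_1,D_2)=(zz',-zz')$ lies in the kernel of (2), and neither $\overline B$ nor $\overline B_c$ has full rank. In particular, independent centered Gaussian pairs with covariances $(I_2+zz',\,I_2)$ give the same distribution of $Y$ as those with covariances $(I_2,\,I_2+zz')$.

The example relies on correlation between opposite directions. When all flows are uncorrelated, which is the setting of [9], Lemma 1 still gives an inversion formula.

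**Proposition 3** *On a symmetric graph, let each flow be split in any fixed proportions among minimum weight paths, and let there be at most one flow for each ordered pair of distinct nodes. Then the matrices $a_{uv}a_{uv}'$ are linearly independent. Hence the variances of uncorrelated flows are identifiable.*

*Proof.* Let $g_t$ be the row vector that computes the net inflow at $t$, so that $g_ta_{uv}=\mathbf 1\{v=t\}-\mathbf 1\{u=t\}$. If this is nonzero, every path of the flow visits $t$, and Lemma 1 gives $h_{st}a_{uv}=\mathbf 1\{u=s\}$. Therefore, for all $s\ne t$,
$$h_{st}\,(a_{uv}a_{uv}')\,g_t'=\mathbf 1\{u=s,\ v=t\}.$$
This proves independence. For uncorrelated flows it gives $\operatorname{Var}X_{(s,t)}=\operatorname{Cov}(h_{st}Y,\,g_tY)$. $\square$

We leave open the problem of describing the splittings for which $\overline B$ itself keeps full rank.
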